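# A short derivation of weighted least-squares projections onto monotone densities on a bounded interval

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let a weight function and its reciprocal be integrable on a bounded interval. Rychlik (1999) showed how to project an estimate that is square integrable with this weight onto the nonincreasing densities on the interval. One adds a uniquely determined multiple of the reciprocal weight, differentiates a concave majorant, and takes the positive part. We prove this theorem, including the majorant formula, from the Hilbert projection theorem and Fubini's theorem. No iterative scheme, multiplier theorem or analysis of the contact set of the majorant is needed. The symmetric unimodal case follows by folding. Under Rychlik's integrability and interior-point conditions, we also recover his results on moment constraints, with exact representations in place of limits.

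## RÉSUMÉ

Soit une fonction de poids intégrable, ainsi que son inverse, sur un intervalle borné. Rychlik (1999) a décrit la projection d'un estimateur, de carré intégrable pour ce poids, sur les densités non croissantes. Nous démontrons son théorème, y compris la formule du majorant concave, à partir du théorème de projection hilbertienne et du théorème de Fubini. Le cas unimodal symétrique s'en déduit par repliement. Sous ses hypothèses d'intégrabilité et de point intérieur, nous obtenons aussi des représentations exactes en présence de contraintes de moments.

## 1 INTRODUCTION

An estimate of a nonincreasing density on $[0,a]$ may fail to be monotone, take negative values, or have the wrong total mass. Projecting it onto the admissible densities in a weighted $L_2$ space removes these defects without increasing its distance from any of them. Rychlik (1999) found the form of this projection, extending the work of Gajek (1986) on densities without shape restrictions. Our purpose is to give a simpler proof under the same assumptions.

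The original proof starts from the theorem, going back to Moriguti (1953), that the projection onto nonincreasing functions is the slope of a smallest concave majorant. It adapts this theorem to nonnegative functions and inserts it into the algorithm of Boyle and Dykstra (1986). The limit of the algorithm is then identified through a min–max formula, a strict monotonicity argument and a continuity argument.

A shorter route can be assembled from other results. The algorithm can be replaced by the multiplier theorems of Micchelli and Utreras (1988) or Chui, Deutsch and Ward (1990). One must still prove the majorant formula, justify taking the positive part (see Németh and Németh (2012) for the finite-dimensional case), and show that the multiplier is unique.

Natile and Savaré (2009, Theorem 3.1) proved the majorant formula in $L_2(0,1)$, and Overgaard (2017) outlined an approach by duality. The shortest proof known to us is the one given by Siburg (2026, Lemma 3.1) for bounded functions and constant weight. It verifies that the slope satisfies the optimality conditions. For this it uses the linearity of the majorant off its contact set, the Stieltjes measure of the slope, and a truncation.

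We argue in the opposite direction and begin with the projection, which is known to exist. Its primitive is a concave majorant, so it lies above the smallest one. Integrating this inequality identifies the projection, and settles the positive part and square integrability at the same time. Next, every nonzero nonnegative nonincreasing function in the space is a multiple of an admissible density. The optimality conditions with and without the mass constraint can therefore be rewritten as one another. This gives the existence, uniqueness and value of the constant together.

The ingredients are classical. Lemma 1 below is Hardy's lemma (see Bennett and Sharpley (1988, Chapter 2)). Comparison of primitives underlies the dual description of isotonic regression in Barlow and Brunk (1972) and the theory of level functions (see Sinnamon (1994)). Decomposition into level sets was applied to discrete isotonic regression by Jordan, Mühlemann and Ziegel (2019). The exact representations under moment constraints are instances of the multiplier theory cited above, and we obtain them by the usual subgradient argument. Our contribution is the way Lemma 2 and Proposition 1 are proved, which we have not seen elsewhere.

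Section 2 states the results and Section 3 proves them. Section 4 deduces a convergent recursion for the coefficients.

## 2 RESULTS

Let $I=[0,a]$ with $0<a<\infty$, and let $w\ge 0$ satisfy

$$\int_I w<\infty,\qquad \int_I \frac1w<\infty. \tag{1}$$

We write $g$ for an arbitrary realization of a density estimate, square integrable with weight $w$. Nothing is assumed about its sign or mass. All candidate densities vanish off $I$, so the part of $g$ outside $I$ only adds a constant to the weighted squared error. We therefore work in

$$\mathcal H=L_2(I,w(x)\,dx),\qquad \langle u,v\rangle=\int_I uvw,$$

and extend the projections by zero. By (1), $w>0$ almost everywhere on $I$, both $1$ and $1/w$ belong to $\mathcal H$, and $\int_I h=\langle 1/w,h\rangle$ for $h\in\mathcal H$. Identifying functions that agree almost everywhere, put

$$\mathcal K=\{h\in\mathcal H:\ h\ge0,\ h\text{ is nonincreasing on }(0,a)\},\qquad
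\mathcal F=\Big\{h\in\mathcal K:\ \int_I h=1\Big\}.$$

The function $W(x)=\int_0^x w$ is an increasing homeomorphism of $I$ onto $[0,A]$, where $A=W(a)$. For $u\in\mathcal H$, or for measurable $u\ge0$, define

$$\Psi_u(y)=\int_0^y u\circ W^{-1},\qquad\text{so that}\qquad \Psi_u(W(x))=\int_0^x uw. \tag{2}$$

Let $\bar\Psi_g$ be the smallest concave majorant of $\Psi_g$ on $[0,A]$, and let $\psi$ be a nonincreasing version of its derivative on $(0,A)$. Set

$$P_+^{\searrow}g=\max\{\psi\circ W,\,0\}.$$

For a function or a constant $\varphi$, write $g_\varphi=g+\varphi/w$. The main result is the following.

**PROPOSITION 1.** *Assume (1) and let $g\in\mathcal H$. Exactly one real number $c$ satisfies*

$$\int_I P_+^{\searrow}g_c=1. \tag{3}$$

*For this $c$, the projection of $g$ onto $\mathcal F$ is $Qg=P_+^{\searrow}g_c$. Moreover, $c=\langle Qg-g,\,Qg\rangle$.*

For the symmetric problem, let $J=[-a,a]$. Let $\mathcal G$ consist of the even probability densities in $L_2(J,w(x)\,dx)$ that are nonincreasing on $(0,a)$. For $x\in I$ put

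$$w^s(x)=w(x)+w(-x),\qquad g^s(x)=\frac{g(x)w(x)+g(-x)w(-x)}{w^s(x)}.$$

Denote by $S_+^{\searrow}g$ the even extension of $P_+^{\searrow}g^s$, where the operator is built with the weight $w^s$.

**PROPOSITION 2.** *Assume (1) with $J$ in place of $I$, and let $g\in L_2(J,w(x)\,dx)$. Exactly one real number $c$ satisfies $\int_I S_+^{\searrow}g_c=1/2$. For this $c$, the projection of $g$ onto $\mathcal G$ is $S_+^{\searrow}g_c$.*

Finally, fix functions $\phi_1,\dots,\phi_k$ and a vector $m\in\mathbb R^k$, and put $\phi_0=1$, $m_0=1$. Let $\mathcal F^m$ and $\mathcal G^m$ be the subsets of $\mathcal F$ and $\mathcal G$ on which $\int\phi_ih=m_i$ for all $i$. For $0<x\le a$, the uniform densities on $[0,x]$ and $[-x,x]$ have moment vectors $\Phi(x)$ and $\Phi^s(x)$, with coordinates

$$\Phi_i(x)=\frac1x\int_0^x\phi_i,\qquad \Phi_i^s(x)=\frac1{2x}\int_{-x}^x\phi_i,\qquad i=1,\dots,k.$$

**PROPOSITION 3.** *In the setting of Proposition 1, suppose that $\int_I\phi_i^2/w<\infty$ for all $i$ and*

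$$m\in\operatorname{int}\operatorname{conv}\{\Phi(x):0<x\le a\}. \tag{4}$$

*Then the projection of $g$ onto $\mathcal F^m$ equals $P_+^{\searrow}g_\varphi$ for some $\varphi\in\operatorname{span}\{\phi_0,\dots,\phi_k\}$.*

**PROPOSITION 4.** *In the setting of Proposition 2, suppose that $\int_J\phi_i^2/w<\infty$ for all $i$ and that (4) holds with $\Phi^s$ in place of $\Phi$. Then the projection of $g$ onto $\mathcal G^m$ equals $S_+^{\searrow}g_\varphi$ for some $\varphi\in\operatorname{span}\{\phi_0,\dots,\phi_k\}$.*

Rychlik (1999) represented the last two projections as limits along sequences $\varphi_n$ in the same span. Propositions 3 and 4 show that constant sequences suffice. Explicitly computable sequences are given in Section 4.

## 3 PROOFS

We use the Hilbert projection theorem in its standard form. If $\mathcal C$ is a nonempty closed convex subset of a real Hilbert space, then each $g$ has a unique nearest point in $\mathcal C$. A point $q\in\mathcal C$ is that nearest point if and only if

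$$\langle g-q,\,h-q\rangle\le0\quad\text{for all }h\in\mathcal C. \tag{5}$$

When $\mathcal C$ is a cone, the choices $h=0$ and $h=2q$ show that (5) is equivalent to

$$\langle g-q,\,h\rangle\le0\quad\text{for all }h\in\mathcal C,\quad\text{with equality for }h=q. \tag{6}$$

The convex cone $\mathcal K$ is closed, because a norm-convergent sequence has a subsequence converging almost everywhere. Its section $\mathcal F$ by the hyperplane $\langle 1/w,h\rangle=1$ is closed and convex, and contains the constant $1/a$.

**LEMMA 1 (Hardy).** *Let $h$ be nonnegative and nonincreasing on $(0,a)$. Suppose that each of the measurable functions $u,v$ is either nonnegative or belongs, together with $h$, to $\mathcal H$. If $\Psi_u\le\Psi_v$, then $\int_I uhw\le\int_I vhw$, where the value $+\infty$ is allowed.*

*Proof.* For $t>0$, the set $\{h>t\}$ is an interval, possibly empty, with endpoints $0$ and $x_t$, say. Since $h(x)=\int_0^\infty \mathbf 1_{\{h(x)>t\}}\,dt$, the Fubini–Tonelli theorem gives

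$$\int_I uhw=\int_0^\infty\Psi_u(W(x_t))\,dt,$$

and the same holds for $v$. $\square$

**LEMMA 2.** *Under (1), the projection of any $g\in\mathcal H$ onto $\mathcal K$ is $P_+^{\searrow}g$.*

*Proof.* Let $q$ be the projection and put $p=P_+^{\searrow}g$. Taking $h=\mathbf 1_{[0,x]}$ in (6) gives $\Psi_g\le\Psi_q$. Since $q\in\mathcal K$, the function $\Psi_q$ is concave and nondecreasing. Hence

$$\Psi_g\le\bar\Psi_g\le\Psi_q.$$

In particular $\bar\Psi_g(0+)=\bar\Psi_g(0)=0$, so $\bar\Psi_g(y)=\int_0^y\psi$ for $y<A$. As $\psi$ is nonincreasing,

$$\Psi_p(y)=\int_0^y\max\{\psi,0\}=\max_{0\le z\le y}\bar\Psi_g(z),\qquad y<A.$$

Because $\Psi_q$ is nondecreasing, it follows that

$$\Psi_g\le\Psi_p\le\Psi_q \tag{7}$$

on $[0,A)$, and also at $A$ by letting $y\uparrow A$.

Apply Lemma 1 with $h=q$ to both inequalities in (7), and use the equality in (6):

$$\int_I q^2w=\int_I gqw\le\int_I pqw\le\int_I q^2w.$$

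Thus $\int_I pqw=\|q\|^2$. Lemma 1 with $h=p$, applied to the second inequality in (7), now gives

$$\int_I p^2w\le\int_I qpw=\|q\|^2<\infty.$$

Therefore $p\in\mathcal H$ and $\|p-q\|^2=\|p\|^2-\|q\|^2\le0$. $\square$

*Proof of Proposition 1.* Fix $q\in\mathcal F$ and $c\in\mathbb R$. By Lemma 2, $q=P_+^{\searrow}g_c$ if and only if (6) holds for $g_c$ and $\mathcal K$. Every nonzero element of $\mathcal K$ is a positive multiple of an element of $\mathcal F$, so it suffices to test $h\in\mathcal F$. For such $h$ we have $\langle g_c-q,h\rangle=\langle g-q,h\rangle+c$. Consequently,

$$
\begin{aligned}
q=P_+^{\searrow}g_c
&\iff \langle g-q,h\rangle+c\le0\ \text{ for all }h\in\mathcal F,\text{ with equality for }h=q\\
&\iff c=\langle q-g,q\rangle\ \text{ and }\ \langle g-q,h-q\rangle\le0\ \text{ for all }h\in\mathcal F\\
&\iff c=\langle q-g,q\rangle\ \text{ and }\ q=Qg,
\end{aligned}
$$

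where the last step is (5).

Taking $q=Qg$ and $c=\langle Qg-g,Qg\rangle$, we obtain $Qg=P_+^{\searrow}g_c$, so this $c$ solves (3). Conversely, if $c$ solves (3), then $q=P_+^{\searrow}g_c$ belongs to $\mathcal F$. The equivalences then force $q=Qg$ and $c=\langle Qg-g,Qg\rangle$. $\square$

This completes the proof of the main result. The other three propositions reduce to it.

*Proof of Proposition 3.* The moment map $Mh=(\langle\phi_i/w,h\rangle)_{i=1}^k$ is linear and continuous on $\mathcal H$. The function

$$\rho(y)=\inf\{\tfrac12\|h-g\|^2:\ h\in\mathcal F,\ Mh=y\},\qquad y\in\mathbb R^k,$$

is convex, with values in $[0,\infty]$. Finite mixtures of the uniform densities on the intervals $[0,x]$ belong to $\mathcal F$, so (4) makes $\rho$ finite near $m$. In particular, the closed convex set $\mathcal F^m$ is nonempty. Let $q$ be the projection of $g$ onto it.

A convex function on $\mathbb R^k$ that is finite near a point has a subgradient there (Rockafellar (1970, Theorem 23.4)). Thus some $\lambda\in\mathbb R^k$ satisfies $\rho(y)\ge\rho(m)+\lambda\cdot(y-m)$ for all $y$. With $v=\sum_{i=1}^k\lambda_i\phi_i/w$, we obtain for every $h\in\mathcal F$

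$$\tfrac12\|h-g\|^2\ge\rho(Mh)\ge\tfrac12\|q-g\|^2+\langle v,h-q\rangle.$$

This rearranges to $\|h-g-v\|\ge\|q-g-v\|$, so $q=Q(g+v)$. Proposition 1, applied to $g+v$, gives $q=P_+^{\searrow}g_\varphi$ with $\varphi=c+\sum_{i=1}^k\lambda_i\phi_i$. $\square$

*Proof of Propositions 2 and 4.* The weight $w^s$ satisfies (1). For $u\in L_2(J,w(x)\,dx)$, the Cauchy–Schwarz inequality gives

$$u^s(x)^2w^s(x)\le u(x)^2w(x)+u(-x)^2w(-x).$$

Write $\tilde\varphi(x)=\{\varphi(x)+\varphi(-x)\}/2$. The choice $u=g$ shows that $\int_I(g^s)^2w^s<\infty$. In the setting of Proposition 4, the choice $u=\phi_i/w$ shows that $\int_I\tilde\phi_i^{\,2}/w^s<\infty$.

The map $h\mapsto 2h|_I$ is a bijection of $\mathcal G$ onto the class $\mathcal F$ built with $w^s$. For $h\in\mathcal G$,

$$4\int_J(h-g)^2w=\int_I(2h-2g^s)^2w^s+C,\qquad \int_J\phi_ih=\int_I\tilde\phi_i\cdot 2h,$$

where $C$ does not depend on $h$. The two problems thus become those of Propositions 1 and 3 for the estimate $2g^s$, the weight $w^s$ and the functions $\tilde\phi_i$, whose curve $\Phi$ is $\Phi^s$. Since $P_+^{\searrow}$ is positively homogeneous,

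$$2S_+^{\searrow}g_\varphi=P_+^{\searrow}\big(2g^s+4\tilde\varphi/w^s\big)\quad\text{on }I,$$

with the operator on the right built with $w^s$. Propositions 1 and 3 now give all the assertions, after their coefficients are divided by $4$. $\square$

## 4 ALGORITHMS AND REMARKS

The proofs above do not depend on an algorithm, but they readily justify one. Let $p,p'$ be the projections of $u,u'\in\mathcal H$ onto $\mathcal K$. Adding the two corresponding instances of (5) gives the familiar inequality

$$\|p-p'\|^2\le\langle u-u',\,p-p'\rangle. \tag{8}$$

*Computing the coefficients.* Assume the hypotheses of Proposition 3, or those of Proposition 1 with $k=0$. The Gram matrix $\Gamma=[\int_I\phi_i\phi_j/w]_{i,j=0}^k$ is invertible. For $k\ge1$, this is because a linear relation among $\phi_0,\dots,\phi_k$ would confine $\Phi$ to a hyperplane, contrary to (4). Starting from $b_0=0\in\mathbb R^{k+1}$, put

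$$\varphi_n=\sum_{i=0}^k b_{n,i}\phi_i,\qquad p_n=P_+^{\searrow}g_{\varphi_n},\qquad
b_{n+1}=b_n+\Gamma^{-1}\Big(m_i-\int_I\phi_ip_n\Big)_{i=0}^k.$$

For $k=0$ this is Rychlik's recursion. In general it is a dual ascent of Uzawa type, and the usual convergence argument for that method applies.

Let $q=P_+^{\searrow}g_\varphi$ be the required projection, and put $e_n=(\varphi_n-\varphi)/w$. Let $\Pi$ be the orthogonal projection onto the span of $\phi_0/w,\dots,\phi_k/w$. The recursion says that $e_{n+1}=e_n-\Pi(p_n-q)$. Since $\Pi e_n=e_n$, inequality (8) yields

$$\|e_{n+1}\|^2=\|e_n\|^2-2\langle e_n,p_n-q\rangle+\|\Pi(p_n-q)\|^2\le\|e_n\|^2-\|p_n-q\|^2.$$

Hence $\sum_n\|p_n-q\|^2\le\|e_0\|^2$, and $p_n\to q$ in $\mathcal H$. Folding as in Section 3 gives the corresponding recursion for Propositions 2 and 4.

*Solving equation (3).* In the setting of Proposition 1, put $r_c=P_+^{\searrow}g_c$ and $L(c)=\int_I r_c$. By (8),

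$$\|r_c-r_d\|^2\le(c-d)\{L(c)-L(d)\}.$$

Also $|L(c)-L(d)|\le\|1/w\|\,\|r_c-r_d\|$. Thus $L$ is nondecreasing and Lipschitz with constant $\int_I1/w$. If $L(c)=L(d)>0$, then $r_c=r_d$. The equality in (6) reads $cL(c)=\langle r_c-g,r_c\rangle$, so $c=d$. Therefore $L$ is strictly increasing wherever it is positive, and the root of (3) can also be found by bisection.
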